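# Confidence Intervals for One Covariance Eigenvalue: The Price of Density in Normal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how precisely one eigenvalue $\lambda_k$ of an unknown covariance matrix can be located from $T$ normal observations on $N=O(T)$ variables. Ledoit (1994) suggested that the difficulty is proportional to the density of eigenvalues, and that it may vanish for the largest ones. We prove a precise version. Suppose that the eigenvalues near $\lambda_k$ are evenly spread, with $\nu=o(T)$ of them per unit of $\log\lambda$, and that distant eigenvalues interact weakly with $\lambda_k$. Consider rotation-invariant confidence intervals valid for all covariance matrices, at a fixed level above one half. If $\nu=O(\sqrt T)$, the shortest has length of order $\lambda_k/\sqrt T$. If $\nu/\sqrt T\to\infty$, its length is asymptotic to
$$\frac{2\pi^2\,\nu\,\lambda_k}{T\log(\nu^2/T)}.$$

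The first part constructs one interval that attains both lengths without knowing $\nu$. The second part proves matching lower bounds. The third treats power-law and lognormal spectra.

## 1 Introduction

### 1.1 Overview

We want to know how precisely a sample can locate one given eigenvalue of a large covariance matrix. This is the quantity at stake when one asks whether the $k$-th factor in stock returns is large enough to matter.

Ledoit (1994, Section 2.7 and Appendix A.4) observes that the Marčenko–Pastur equation reveals the Stieltjes transform of the true spectrum only on a domain that stays away from the real axis. Reaching the axis is an ill-posed problem. In his Figure 9, drawn for a lognormal spectrum, the domain approaches the axis where eigenvalues thin out. He infers that ill-posedness is roughly proportional to their density, and that the largest eigenvalues may escape it. Two questions follow. How sparse must eigenvalues be to escape? What exactly is lost when they are denser?

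We answer both for normal data, in the evenly spaced and thinly populated regions described by Assumptions 2–3 below. The governing quantity is the number $M$ of eigenvalues in an interval as long as the distance from the domain to the axis. If $M$ is bounded, the parametric rate survives. If $M\to\infty$, the shortest confidence interval is $2\pi/\log M$ times that distance. Thus Ledoit's proportionality holds up to a logarithm, and the logarithm is that of a local count rather than of the dimension.

Section 2 sets up the model. Section 3 states the results. Section 4 concludes. Appendix A gives error bounds for the Marčenko–Pastur equation, and Appendices B and C prove the theorems.

### 1.2 Comparison with Existing Literature

Anderson (1963) obtains root-$T$ inference for a simple eigenvalue in fixed dimension. Mestre (2008) treats separated clusters, and Cai, Han and Pan (2020) a slowly growing number of divergent spikes. The expansions of Jirak and Wahl (2023) reach indices of about $\sqrt T$ in polynomially decaying spectra, apart from logarithmic factors. These works analyze particular estimators under separation. We show that the barrier at density $\sqrt T$ applies to every uniformly valid procedure, and we find the exact precision beyond it.

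El Karoui (2008) and Ledoit and Wolf (2015) estimate the whole spectrum consistently, and Kong and Valiant (2017) bound the average error. Deitmar (2025) estimates the Stieltjes transform inside Ledoit's domain at a rate close to $1/T$. He also gives numerical evidence of a logarithmic barrier for the distribution function. Bakshi, Singh and Tan (2026) obtain optimal global rates for the quantum analogue. These global guarantees do not determine the precision for an individual eigenvalue in a thin part of the spectrum.

The closest work in method is Chen and Li (2026). They compare a noisy spectrum with that of the Gaussian orthogonal ensemble in total variation. They couple two Dyson Brownian motions, as in Bourgade, Erdős, Yau and Yin (2016), and then apply a Gaussian entropy bound. Our lower bound follows this plan for two Wishart models, with an energy estimate in the manner of Nash (1958) in place of homogenization.

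The passage from indistinguishable models to interval length is standard (Low, 1997). Our upper bound uses Pleijel's (1963) counting formula and a local form of the one-sided Bohr inequality (Hörmander, 1954), which we derive from Beurling's function (Vaaler, 1985).

## 2 Density of Eigenvalues

### 2.1 Model

All quantities may depend on $T$, and limits are taken as $T\to\infty$.

**Assumption 1** *We observe $X=\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ is an $N\times T$ matrix of independent standard normal variables. There is a constant $C_0$ with $N\le C_0T$.*

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$, and $\ell_1\ge\dots\ge\ell_N$ those of $S=XX^\top/T$. The target is $\lambda_k$. To a number $\nu>0$, called the density, we associate
$$h=\pi\nu/T,\qquad M=\nu h=\pi\nu^2/T.$$

**Assumption 2** *$\nu/T\to0$. For every fixed $A$, the integers within $AM$ of $k$ eventually lie in $\{1,\dots,N\}$. Uniformly over pairs of them with $j-i\ge\sqrt M$,*
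$$\lambda_i-\lambda_j=(1+o(1))\,(j-i)\,\lambda_k/\nu .$$

**Assumption 3**
$$\lim_{A\to\infty}\limsup_{T\to\infty}\ \frac1T\sum_{|j-k|>AM}\frac{\lambda_j^2}{(\lambda_j-\lambda_k)^2}=0.$$

Assumptions 2–3 describe the matrix at which we measure length. The statistician does not know that they hold. Assumption 3 allows $N$ to exceed $T$, but when $N$ is comparable to $T$ it requires $\lambda_k$ to be large relative to most eigenvalues.

### 2.2 Distance to the Real Axis

For $u$ in the upper half-plane $\mathbb C^+$, define
$$z_\Sigma(u)=u+\frac1T\sum_j\frac{\lambda_ju}{u-\lambda_j},\qquad \Theta_\Sigma(u)=\frac1T\sum_j\frac{\lambda_j^2}{|u-\lambda_j|^2}.$$
For $z\in\mathbb C^+$, the Marčenko–Pastur equation $z_\Sigma(u)=z$ has a unique root $u\in\mathbb C^+$. The function $-1/u$ is the Stieltjes transform of the law that approximates the spectrum of $X^\top X/T$. Since
$$\operatorname{Im}z_\Sigma(u)=(1-\Theta_\Sigma(u))\operatorname{Im}u,\tag{1}$$
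Ledoit's domain is $\{\Theta_\Sigma<1\}$. When $M\to\infty$, its boundary passes at height about $h\lambda_k$ above $\lambda_k$.

**Proposition 1** *Let Assumptions 2–3 hold. If $M\to\infty$, then*
$$(\operatorname{Im}w)\,\Theta_\Sigma(\lambda_k(1+hw))\to1$$
*uniformly for bounded $w$ with $\operatorname{Im}w\ge M^{-1/4}$. If $\nu/\sqrt T\to\rho<\infty$, then for $w\in\mathbb C^+$,*
$$\Theta_\Sigma(\lambda_k(1+w/\sqrt T))\to\sum_{j\in\mathbb Z}|w-j/\rho|^{-2},$$
*where only $j=0$ is kept if $\rho=0$.*

### 2.3 Honest Intervals

Fix $\alpha\in(0,1/2)$. An interval $\mathcal I(X)$ is *honest* if
$$\liminf_T\ \inf_{\Sigma^*}\ \mathrm P_{\Sigma^*}\{\lambda_k(\Sigma^*)\in\mathcal I\}\ge1-\alpha,$$
where the infimum is over all positive definite $N\times N$ matrices. It is *invariant* if $\mathcal I(OX)=\mathcal I(X)$ for every orthogonal $O$. When $M\to\infty$, we put
$$R=\frac{2\pi h\lambda_k}{\log M}\sim\frac{2\pi^2\nu\lambda_k}{T\log(\nu^2/T)}.$$

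## 3 The Shortest Confidence Interval

### 3.1 Construction

Let $k\le\min(N,T)$. We use two statistics:
$$L_S(z)=\sum_j\log(1-\ell_j/z),\qquad V(z)=\Big[\frac1T\sum_j\frac{\ell_j(\ell_j+|z|)}{|\ell_j-z|^2}\Big]^{1/2}.$$
Let $p(w)$ be the probability density on $\mathbb C^+$ proportional to $[(2+|w|)\log(2+|w|)]^{-2}$.

For a candidate $\Sigma^*$, compute all moments and quantiles under $\Sigma^*$, and let $x^*$ be the median of $\ell_k$. The candidate *passes* if it meets three conditions.

- **(C1)** $\lambda_j(\Sigma^*)\le16\ell_j$ for all $j\le\min(N,T/4)$.
- **(C2)** $\ell_k$ lies between its quantiles of orders $\alpha/8$ and $1-\alpha/8$.
- **(C3)** With $z=x^*(1+w/\sqrt T)$,
$$\int_{\mathbb C^+}\left[\frac{|L_S(z)-\mathrm EL_S(z)|^2}{\operatorname{Var}L_S(z)}+\frac{|V(z)-\mathrm EV(z)|^2}{\operatorname{Var}V(z)}\right]p(w)\,d^2w\le\frac8\alpha .$$

Let $\widehat{\mathcal I}$ be the smallest interval containing $\lambda_k(\Sigma^*)$ for every candidate that passes. It is invariant and does not involve $\nu$.

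**Theorem 1** *The interval $\widehat{\mathcal I}$ has coverage at least $1-\alpha$ for every positive definite covariance matrix once $T\ge32\log(2/\alpha)$. Under Assumptions 1–3:*

*(a) if $\nu=O(\sqrt T)$, then $|\widehat{\mathcal I}|=O_P(\lambda_k/\sqrt T)$;*

*(b) if $\nu/\sqrt T\to\infty$, then $\mathrm P\{|\widehat{\mathcal I}|\le(1+\varepsilon)R\}\to1$ for every $\varepsilon>0$.*

### 3.2 Optimality

**Theorem 2** *Let Assumptions 1–3 hold with $\nu/\sqrt T\to\infty$, and fix $\varepsilon>0$. There are matrices $\Sigma^\pm$, obtained by changing $O(M)$ eigenvalues of $\Sigma$, such that for large $T$*
$$\pm[\lambda_k(\Sigma^\pm)-\lambda_k]\ge(1-\varepsilon)R/2 .$$
*If $O$ is an independent Haar orthogonal matrix, the total variation distance between the laws of $OX$ under $\Sigma$ and under $\Sigma^\pm$ tends to zero.*

**Theorem 3** *Under Assumptions 1–3, every honest invariant interval satisfies:*

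*(a) if $\nu=O(\sqrt T)$, then $\lim_{\varepsilon\to0}\liminf_T\mathrm P\{|\mathcal I|\ge\varepsilon\lambda_k/\sqrt T\}\ge1-2\alpha$;*

*(b) if $\nu/\sqrt T\to\infty$, then $\liminf_T\mathrm P\{|\mathcal I|\ge(1-\varepsilon)R\}\ge1-2\alpha$ for every $\varepsilon>0$.*

*Without invariance, the same bounds hold for some sequence of rotations of $\Sigma$.*

The constant has an intuitive explanation. Take $\lambda_k=1$. Sampling damps a ripple of frequency $\omega$ in the density of eigenvalues by the factor $e^{-h\omega}$. The ripple involves about $M$ eigenvalues, while smoothed counts of sample eigenvalues fluctuate by order one. Frequencies above $(\log M)/h$ are therefore invisible. An even spectrum can be gathered into clumps $2\pi h/\log M$ apart without anyone noticing, and $\lambda_k$ moves to the nearest clump. This is also why $R$ does not depend on the confidence level.

### 3.3 Particular Cases: Power-Law and Lognormal Spectra

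**Proposition 2** *Let $N\le C_0T$ and $k=o(N)$. Assumptions 2–3 hold in each of the following cases:*

*(a) $\lambda_j=j^{-a}$ for a fixed $a>0$, with $\nu=k/a$;*

*(b) $\lambda_j$ is the upper $j/(N+1)$ quantile of the standard lognormal law, with $\nu\sim k\sqrt{2\log(N/k)}$.*

In this range of $k$, a power law admits honest invariant root-$T$ intervals if and only if $k=O(\sqrt T)$. For $\sqrt T\ll k\ll N$, the optimal relative length is $2\pi^2k/[aT\log(k^2/T)]$. For the lognormal spectrum of Ledoit's Figure 9, with $N$ proportional to $T$, the condition is $k=O(\sqrt{T/\log T})$.

## 4 Conclusion

Several questions remain. We do not treat non-normal data, densities of order $T$, or eigenvalues that interact appreciably with a nearby bulk. At bounded $M$ we obtain only the order of the length. Our interval is defined by test inversion, and we make no claim about its computational cost or its length in small samples.

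Within these limits, the picture in Ledoit's appendix becomes a theorem. Inference on one eigenvalue keeps the parametric rate up to density $\sqrt T$. Beyond it, the optimal length is the distance from his domain to the real axis, multiplied by $2\pi/\log M$.

# Appendices

Covariance matrices are taken diagonal, $T$ is large, and $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ may change from line to line. Primes denote derivatives.

## A Error Bounds for the Marčenko–Pastur Equation

Only Assumption 1 is in force here. Let $\operatorname{Im}z\ge0$, $\frac12\le|z|\le2$, and $\eta=\operatorname{dist}(z,[0,\infty))\ge T^{-1/2}$. Define $L_\Sigma$ like $L_S$, and put
$$d=\frac1T\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad v=\mathrm EV(z)+\frac1{T\eta^2},$$
$$\bar L=\mathrm EL_S,\qquad \kappa=1+\frac{z\bar L'(z)}T,\qquad \bar u=\frac z\kappa .$$
With $Q=(X^\top X/T-z)^{-1}$, we have $\bar m:=\mathrm E\operatorname{tr}Q/T=-1/\bar u$.

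The function $f(z,u)=T[z/u-1-\log(z/u)]$ satisfies
$$L_\Sigma'(u)+f_u(z,u)=\frac T{u^2}[z_\Sigma(u)-z],\qquad f_z(z,\bar u)=\bar L'(z).\tag{2}$$
The Cauchy–Schwarz inequality gives
$$|z_\Sigma(u_1)-z_\Sigma(u_2)-(u_1-u_2)|\le\sqrt{\Theta_\Sigma(u_1)\Theta_\Sigma(u_2)}\,|u_1-u_2|.\tag{3}$$
Splitting at $t=|z|/2$ gives, for $t\ge0$,
$$\frac{t(t+|z|)}{|t-z|^2}\le\frac{3t^2}{|t-z|^2}+\frac{9t}{t+|z|}.\tag{4}$$
For $\operatorname{Re}z>0$, expanding $\operatorname{Im}\bar u=\operatorname{Im}\bar m/|\bar m|^2$ gives
$$|\kappa|^2(\operatorname{Im}\bar u/\eta-1)=\mathrm E\Theta_S(z)-|\kappa-1|^2\in[0,\mathrm EV^2].\tag{5}$$

### A.1 Fluctuations

**Lemma 1** *If $d\le1/8$, then for each fixed $r\ge2$:*

- *$\operatorname{Var}\log(1+\ell_k)\le C/T$;*
- *$\|V-\mathrm EV\|_r\le C/(T\eta^2)$;*
- *$\|L_S-\bar L\|_r+\eta\|L_S'-\bar L'\|_r\le Cv$;*
- *$|\kappa-1|\le Cv\sqrt d$.*

*Proof.* At most $T/4$ eigenvalues exceed one. Let $Z_1$ and $\Sigma_1$ be the blocks for the first $\min(N,\lfloor T/4\rfloor)$ coordinates. Let $e$ be a unit eigenvector of $S$ for $\ell_j$, with first block $e_1$. Then
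$$s_{\min}(Z_1)\,|\Sigma_1^{1/2}e_1|\le\sqrt{T\ell_j}+\|Z\|.$$
Hence $e^\top\Sigma e\le\Gamma(1+\ell_j)$, where $\Gamma$ does not depend on $j$ and has bounded moments of every fixed order.

The gradients of the $\ell_j$ with respect to $Z$ are orthogonal, with squared norms $4\ell_je^\top\Sigma e/T$. Thus
$$\Big|\nabla\sum_jg_j(\ell_j)\Big|^2\le\frac{4\Gamma}T\sum_j|g_j'(\ell_j)|^2\ell_j(1+\ell_j).$$
The summand of $TV^2$ has derivative at most $C\eta^{-2}/|\ell-z|$. So the gradients of $\log(1+\ell_k)$, $V$, $L_S$ and $\eta L_S'$ are at most $C\sqrt\Gamma$ times $T^{-1/2}$, $1/(T\eta^2)$, $V$ and $V$ respectively. The first three claims follow from the Gaussian inequality $\|F-\mathrm EF\|_r\le C_r\|\nabla F\|_r$ (Pisier, 1986).

The last follows from Cauchy–Schwarz and the concavity bound $\mathrm E\operatorname{tr}S(I+S)^{-1}\le Td$. □

### A.2 Bias

Write $a\lesssim b$ for $a\le C\Lambda^Cb$.

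**Lemma 2** *Let $\operatorname{Re}z>0$, $d\le1/8$, $\Lambda\ge2$, $v\le\Lambda$, $|\kappa|\ge1/\Lambda$ and $T\eta^2\ge C\Lambda^C$. Then:*

*(a) $\Theta_\Sigma(\bar u)\lesssim v^2$ and $|z_\Sigma(\bar u)-z|\lesssim v^2/(T\eta)$.*

*(b) If $\Lambda^2d\le c$, the condition on $\kappa$ is automatic, and*
$$\big|\operatorname{Im}[\bar L(z)-L_\Sigma(\bar u)-f(z,\bar u)]\big|\lesssim v^2 .$$

*Proof.* Let $Z_i$ be row $i$ of $Z$, let $Q_i$ be $Q$ with that row removed, and put $q_i=Z_iQ_iZ_i^\top/T$. The Schur complement formula gives $(1+\lambda_iq_i)^{-1}=-z[(S-z)^{-1}]_{ii}$. Therefore
$$\frac T{\bar u}[z-z_\Sigma(\bar u)]=\sum_i\Big[\mathrm E\frac1{1+\lambda_iq_i}-\frac1{1+\lambda_i\bar m}\Big].$$
Both denominators have modulus at least $\eta/|z|$.

We have $\|Q\|_F^2/T\le C(1+V^2)$. By interlacing, removing a row changes $\operatorname{tr}Q$ by $O(1/\eta)$ and $\|Q\|_F^2$ by $O(1/\eta^2)$. Lemma 1 and the moment bounds for Gaussian quadratic forms then give
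$$\|q_i-\bar m\|_r\lesssim T^{-1/2},\qquad\|q_i'\|_r\lesssim1.$$

Since $\operatorname{tr}Q_i-\operatorname{tr}Q=\lambda_iq_i'/(1+\lambda_iq_i)$, the $i$-th summand equals
$$\frac{\lambda_i^2}{(1+\lambda_i\bar m)^2}\ \mathrm E\,\frac{(q_i-\bar m)^2-q_i'/T}{1+\lambda_iq_i}.$$
On the event $|q_i|\ge|\bar m|/2$,
$$\frac{\lambda_i}{|1+\lambda_iq_i|}=\frac{|1-(1+\lambda_iq_i)^{-1}|}{|q_i|}\lesssim\sqrt T,$$
and hence $|1+\lambda_i\bar m|/|1+\lambda_iq_i|\lesssim1+\sqrt T|q_i-\bar m|$. The complementary event has probability $\lesssim T^{-10}$, and $\lambda_i/|1+\lambda_i\bar m|\lesssim\sqrt T$. Summing over $i$ gives
$$T|z_\Sigma(\bar u)-z|\lesssim\frac1T\sum_i\frac{\lambda_i^2}{|\bar u-\lambda_i|^3}+T^{-2}.\tag{6}$$
This did not use $\operatorname{Re}z>0$.

When $\operatorname{Re}z>0$, we have $\operatorname{Im}\bar u\ge\eta$, so the right side of (6) is at most $\Theta_\Sigma(\bar u)/\eta+T^{-2}$. By (1) and (5),
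$$\Theta_\Sigma(\bar u)\lesssim v^2+\Theta_\Sigma(\bar u)/(T\eta^2).$$
The last term is absorbed, which proves (a).

For (b), move $z$ along its circle about the origin to the negative axis, where the bracket is real. On this arc $v$ decreases, $|\kappa-1|\le1/4$, and $|\bar u'|\lesssim1$.

Let $\bar u_0$ be the starting value. At angle $\varphi$, we have $|\bar u-\lambda_i|\ge c\varphi$ and $|\bar u-\bar u_0|\lesssim\varphi$. Hence $\varphi+|\bar u_0-\lambda_i|\lesssim|\bar u-\lambda_i|$. By (2) and (6), the total change in the bracket is
$$\lesssim\frac1T\sum_i\int_0^\infty\frac{\lambda_i^2\,d\varphi}{(\varphi+|\bar u_0-\lambda_i|)^3}+T^{-2}\lesssim v^2.\qquad\square$$

### A.3 Counting

Let $\mathcal N_B(t)$ be the number of eigenvalues of $B$ above $t$. For positive semidefinite $B$ of size $N$, and $u=t+iy$ with $\frac14\le t\le4$ and $0<y\le1$,
$$|\pi\mathcal N_B(t)-\operatorname{Im}L_B(u)+y\operatorname{Re}L_B'(u)|\le CTy^2[\Theta_B(u)+y].\tag{7}$$
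Indeed, each term $\log(u-\lambda)$ or $-\log u$ contributes an error $\varphi-\sin\varphi\cos\varphi\le2\sin^3\varphi$. Here $\varphi\in(0,\pi/2]$ has sine $y/|u-\lambda|$ or $y/|u|$.

**Lemma 3** *Under the hypotheses of Lemma 2(b), if $|z-1|\le1/4$, then*
$$|\mathcal N_S(\operatorname{Re}z)-\mathcal N_\Sigma(\operatorname{Re}\bar u)|\lesssim|L_S-\bar L|+\eta|L_S'-\bar L'|+T\eta^2(V^2+v^2+\eta).$$

*Proof.* By (5), $\operatorname{Im}\bar u\lesssim\eta$. Apply (7) to $S$ at $z$ and to $\Sigma$ at $\bar u$, and use (2) and Lemma 2. Apart from the stated errors, what remains is
$$\operatorname{Im}f-\eta\operatorname{Re}f_z-\operatorname{Im}\bar u\,\operatorname{Re}f_u.$$
Since $f$ is real at real arguments, Taylor expansion shows that this is $\lesssim T\eta^3$ in modulus. □

## B Proofs for the Upper Bound

### B.1 Proposition 1

For $w$ bounded and $A$ large, the indices with $|j-k|>AM$ satisfy $|\lambda_j-u|\ge|\lambda_j-\lambda_k|/2$. By Assumption 3, their contribution vanishes as $A\to\infty$.

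If $M\to\infty$, the other terms of $(\operatorname{Im}w)\Theta_\Sigma$ form a Riemann sum of mesh $O(M^{-1/2})$ for $\frac1\pi\int_{-A}^A\operatorname{Im}w\,|t-w|^{-2}dt$. If $0<\rho<\infty$, Assumption 2 gives $\sqrt T(\lambda_{k-j}/\lambda_k-1)\to j/\rho$. If $\rho=0$, Assumption 3 gives $\sqrt T\min_{j\ne k}|\lambda_j/\lambda_k-1|\to\infty$. □

### B.2 Theorem 1

**Coverage.** For $j\le\min(N,T/4)$, interlacing gives $\ell_j\ge\lambda_js_{\min}^2(Z_1)/T$. So (C1) fails with probability at most $e^{-T/32}$. Each of (C2) and (C3) fails with probability at most $\alpha/4$, the latter by Markov's inequality.

**Reductions.** Scale so that $\lambda_k=1$. Pass to a subsequence on which $\nu/\sqrt T\to\rho\in[0,\infty]$. Assumptions 1–3 and Cauchy–Schwarz give $d\to0$.

The intervals grow as $\alpha$ decreases. It therefore suffices to bound the length, for every fixed $\alpha$, on the event that $\Sigma$ passes. We may also assume $\operatorname{tr}S(I+S)^{-1}\le T\sqrt d$, which has probability tending to one.

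Let $\Sigma^*$ be any candidate that passes, and mark its quantities with a star. Condition (C1) gives $d^*\le C\sqrt d\to0$. All estimates below are uniform in $\Sigma^*$.

**Step 1: the true model.** Fix $\varepsilon>0$. Suppose that $u\to1$, $\Theta_\Sigma(u)\le1-\varepsilon$ and $Ty^2\ge C_\varepsilon$, where $y=\operatorname{Im}u$. Put $z=z_\Sigma(u)$. We claim that $z\to1$, that $\varepsilon y\le\eta\le y$, and that
$$|\bar u-u|\le\frac{C}{Ty}\le\frac y2,\qquad v^2\le C\big[\Theta_\Sigma(u)+(Ty^2)^{-2}\big]+o(1),\tag{8}$$
with $C$ depending on $\varepsilon$.

Lower the point vertically from height $1/2$ to $u$. Along the way $\Theta_\Sigma\le1-\varepsilon$. Thus $\varepsilon y\le\eta\le y$ by (1), and $|z/u-1|\le C\sqrt d$ by (4) and Cauchy–Schwarz. At the top, $v\to0$.

As long as $v\le4/\sqrt\varepsilon$, Lemma 2 gives $|z_\Sigma(\bar u)-z|\le Cv^2/(T\eta)<\eta$. Hence $\Theta_\Sigma(\bar u)<1$, and (3) gives the first bound in (8). Then (4) and (5) give $\mathrm EV^2\le7/\varepsilon$, so $v<4/\sqrt\varepsilon$. By continuity these bounds hold on the whole segment.

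Finally,
$$\operatorname{Im}\bar u-\eta=\operatorname{Im}\bar u\,\Theta_\Sigma(\bar u)+\operatorname{Im}[z_\Sigma(\bar u)-z],$$
and $\Theta_\Sigma(\bar u)\le4\Theta_\Sigma(u)$. Substituting in (5), using (4), and absorbing the term $Cv^2/(T\eta^2)$ gives the second bound.

**Step 2: what passing implies.** Suppose that $z\to1$, $T\eta^2\ge4$, and $z$ is within $A\eta$ of both medians $x$ and $x^*$. Put $K=C_{A,\alpha}\log(T\eta^2)$.

By the choice of $p$, the bracket in (C3) has average $O(K^2)$ over the disc of radius $\eta/2$ about $z$. On this disc $V$ varies by a bounded factor, and $L_S-\bar L$ is holomorphic. Lemma 1 and the mean value inequality give
$$V+v^*\le C\Big(v+\frac K{T\eta^2}\Big),\qquad |L_S-\bar L|+\eta|L_S'-\bar L'|\le CKv.\tag{9}$$
The second bound also holds with stars. Here $C$ does not depend on $A$.

**Step 3: locating the medians.** Choose a large constant $A$, and then a large constant $Y$. Put $y=Yh$ if $\rho=\infty$, and $y=Y/\sqrt T$ otherwise. Define
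$$u_\pm=1+(\pm A+i)y,\quad z_\pm=z_\Sigma(u_\pm),\quad m=\nu y,\quad \mu=\tfrac12\max(Am,1).$$
We have $m\ge1$ if $\rho>0$, and $m\to0$ if $\rho=0$.

By Assumption 2, the following *margin property* holds. If $|t-\operatorname{Re}u_+|\le y$, every integer within $\mu$ of $\mathcal N_\Sigma(t)$ is at most $k-1$. If $|t-\operatorname{Re}u_-|\le y$, every such integer is at least $k$.

Proposition 1 gives $\Theta_\Sigma(u_\pm)\le1/2$ and $Ty^2\Theta_\Sigma(u_\pm)\le C(m+A^{-2})$. By (8),
$$v+Ty^2(v^2+y)\le C(m+A^{-2}+Y^{-2})+o(1+m),\tag{10}$$
with $C$ independent of $A$ and $Y$. This is an arbitrarily small fraction of $\mu$.

Lemmas 1 and 3, Markov's inequality and the margin property show that $\operatorname{Re}z_-<\ell_k\le\operatorname{Re}z_+$ with probability above one half. So $x$ lies in this range, and $|x-z_\pm|\le CAy$ by (3). By (C2) and Lemma 1, $|x^*-x|\le C_\alpha/\sqrt T$.

**Step 4: part (a).** Let $\rho<\infty$. Step 2 applies at $z_\pm$ with $K\le C_{A,\alpha}\log Y$. For large $Y$ it gives $v^*\le1$ and $|\bar u^*-\bar u|\le CK/(Ty)\le y/2$.

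Apply Lemma 3 to both matrices, and use $Kv\le Y^2v^2+K^2/Y^2$. By (9) and (10),
$$|\mathcal N_{\Sigma^*}(\operatorname{Re}\bar u^*)-\mathcal N_\Sigma(\operatorname{Re}\bar u)|\le C(m+A^{-2}+K^2/Y^2)+o(1)\le\mu .$$
The margin property gives $|\lambda_k(\Sigma^*)-1|\le(A+1)Y/\sqrt T$.

**Step 5: continuation below the domain.** Let $\rho=\infty$. Fix a small $\varepsilon$ and a new large $A$. With $u=1+hw$, define
$$F(w)=[z_\Sigma(u)-z_{\Sigma^*}(u)]/h$$
on the rectangle $|\operatorname{Re}w|\le A$, $M^{-1/4}\le\operatorname{Im}w\le1+\varepsilon$.

On its top side, $\Theta_\Sigma\to1/(1+\varepsilon)$. Step 1 applies at $z=z_\Sigma(u)$. By Step 3 and (3), so does Step 2, with $K=O(\log M)$. Thus $v$ and $v^*$ are bounded, and both $\bar u$ and $\bar u^*$ are within $CK/(Th)=o(h)$ of $u$.

By Lemma 2(a) and (3), $z_\Sigma-z$ and $z_{\Sigma^*}-z$ are $O(K/(Th))$ within that distance of $u$. By (2), replacing $\bar u$ or $\bar u^*$ by $u$ in Lemma 2(b) costs $O(K^2/M)$. Hence, on the top side,
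$$|F|\le\frac{C\log M}M,\qquad|\operatorname{Im}(L_{\Sigma^*}-L_\Sigma)|\le C\log M.\tag{11}$$

On the whole rectangle, $\operatorname{Im}F=\operatorname{Im}w\,(\Theta_{\Sigma^*}-\Theta_\Sigma)\ge-2$ by Proposition 1. So $|F/(F+4i)|\le1$. For $A$ large and $|\operatorname{Re}w|\le1$, the top side has harmonic measure at least $(1-2\varepsilon)(\operatorname{Im}w-M^{-1/4})$. Put $\tau=(1-3\varepsilon)\log M$. The two-constants theorem, applied to $F/(F+4i)$, gives
$$|F(w)|\le Ce^{-\tau\operatorname{Im}w}\qquad\text{for }|\operatorname{Re}w|\le1,\ 1/\tau\le\operatorname{Im}w\le1+\varepsilon.\tag{12}$$

Now let $\zeta=\tau w$ and $D(\zeta)=\frac\tau{\pi M}(L_{\Sigma^*}-L_\Sigma)(u)$. Then $D'=-F/u^2$. On the real axis, $\operatorname{Im}D$ equals
$$g=\frac\tau M(\mathcal N_{\Sigma^*}-\mathcal N_\Sigma).$$
After subtracting a real constant from $D$, (11) and (12) give
$$|D(\zeta)|\le Ce^{-\operatorname{Im}\zeta}+o(1)\qquad\text{for }|\operatorname{Re}\zeta|\le\tau,\ 1\le\operatorname{Im}\zeta\le\tau.\tag{13}$$

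At $\operatorname{Im}\zeta=1$, (12) gives $\Theta_\Sigma+\Theta_{\Sigma^*}\le C\tau$. Hence $|g|\le C$ on $[-\tau,\tau]$, by (7). Below that height, $|dF/d\zeta|\le(\Theta_\Sigma+\Theta_{\Sigma^*})/\tau\le C/(\operatorname{Im}\zeta)^2$. Integrating twice,
$$|D(\zeta)|\le C\log(e/\operatorname{Im}\zeta)\qquad\text{for }0<\operatorname{Im}\zeta<1.\tag{14}$$

**Step 6: part (b).** Beurling's function $B$ is entire of exponential type $2\pi$. On the real line, $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$, and both $B-\operatorname{sgn}$ and $B'$ are $O(x^{-2})$ (Vaaler, 1985).

Put $\chi(\xi)=\frac12[B(\xi/2\pi)-\operatorname{sgn}\xi]$. Then $\chi\ge0$, $\int\chi=\pi$, and $d\chi=\phi\,d\xi-\delta_0$ with $\phi$ entire. By the Phragmén–Lindelöf theorem,
$$|\phi(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|^2).$$

Let $\xi_0$ be a continuity point of $g$ in a fixed bounded set. Integration by parts over $|\xi-\xi_0|\le r$ gives
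$$g(\xi_0)=\int\chi(\xi-\xi_0)\,dg(\xi)+\int\phi(\xi-\xi_0)g(\xi)\,d\xi+O(r^{-2}).$$
The second integral is $\operatorname{Im}\int\phi D$. Move it to the other three sides of a rectangle of height $r$. By (13) and (14), it is $O(1/r)+o(1)$.

Since $\mathcal N_{\Sigma^*}$ is nonincreasing, $dg$ is at most $\tau/M$ times the counting measure of the rescaled eigenvalues of $\Sigma$. By Assumption 2, this measure converges vaguely to Lebesgue measure. Letting $T\to\infty$ and then $r\to\infty$ gives $g(\xi_0)\le\pi+o(1)$. Using $\chi(-\xi)$ instead gives $g(\xi_0)\ge-\pi-o(1)$.

Finally, $\frac\tau M(\mathcal N_\Sigma-k)=-\xi_0+o(1)$. Taking $\xi_0$ near $\pm(\pi+\varepsilon)$ shows that
$$|\lambda_k(\Sigma^*)-1|\le(\pi+2\varepsilon)h/\tau.$$
As $\varepsilon$ is arbitrary, (b) follows. □

## C Proofs for the Lower Bound and the Examples

### C.1 Comparing Two Blocks

Fix $A$. Let $J\subset\mathbb C$ be a compact neighborhood of $[-A,A]$ on which
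$$\frac1\pi\int_{-A}^A\frac{dt}{|t-w|^2}>1.\tag{15}$$

**Lemma 4** *Let $h\to0$ and $M=Th^2/\pi\to\infty$. Let $t,t^*\in\mathbb R^n$ be nonincreasing, with entries in $[-A-o(1),A+o(1)]$. Suppose that $\frac1M\sum\delta_{t_j}$ and $\frac1M\sum\delta_{t_j^*}$ both converge weakly to Lebesgue measure on $[-A,A]$, and that*
$$\sup_{w\notin J}\Big|\sum_j\frac1{t_j-w}-\sum_j\frac1{t_j^*-w}\Big|\to0.\tag{16}$$
*Then the Kullback–Leibler divergence between the laws of the sample eigenvalues under $I+h\operatorname{diag}(t)$ and $I+h\operatorname{diag}(t^*)$ tends to zero.*

*Proof.* Note that $n\asymp Th^2$ and $|t-t^*|^2=o(n)$. For $1-2\sigma\le s\le1$, let $\Sigma_s=sI+h\operatorname{diag}(t)$, and define $\Sigma_s^*$ likewise. Use the coordinates $u=s+hw$, $z=s+h\zeta$ and $\ell_i=s+hy_i$.

By (15) and lower semicontinuity, we can fix a small $\sigma>0$ such that eventually $\Theta_{\Sigma_s}>1$ on $J$. By (16),
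$$z_{\Sigma_s}(u)-z_{\Sigma_s^*}(u)=o(1/(Th))\qquad\text{for bounded }w\notin J.\tag{17}$$
All bounds below are uniform in $s$.

**Step 1: the approximating density.** In these coordinates, $z_{\Sigma_s}$ and $\Theta_{\Sigma_s}$ become
$$\zeta(w)=w+\frac{\operatorname{tr}\Sigma_s}{Th}+\int\frac{d\mu_s(t)}{w-t},\qquad\Theta(w)=\int\frac{d\mu_s(t)}{|w-t|^2},$$
where $\mu_s=(Th^2)^{-1}\sum(s+ht_j)^2\delta_{t_j}$. The equation $\Theta=1$ has exactly two real roots $w_-<w_+$, both outside $J$. Put $e_\pm=\zeta(w_\pm)$.

Let $G_s$ be the nonzero part of the Marčenko–Pastur law in the coordinate $\zeta$, scaled to mass $n$. By Silverstein and Choi (1995), its support is $[e_-,e_+]$. Its density at $\zeta$ is $M\operatorname{Im}w/|u|^2$, where $w\in\mathbb C^+$ solves $\zeta(w)=\zeta$. Such points satisfy $\Theta(w)=1$, so they are bounded and lie outside $J$. In particular the density is $O(n)$, and $e_+-e_-\ge c$.

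The identity
$$\zeta(w)-e_\pm=(w-w_\pm)^2\int\frac{d\mu_s(t)}{(w-t)(w_\pm-t)^2}$$
gives $|\zeta-e_\pm|\le C|w-w_\pm|^2$.

Also $\min_\pm|w-w_\pm|\le C\operatorname{Im}w$. This needs checking only for small $\operatorname{Im}w$. Then $\operatorname{Re}w$ lies a fixed distance outside $[-A,A]$, where $|\Theta'|\ge c$, and $0\le\Theta(\operatorname{Re}w)-1\le C(\operatorname{Im}w)^2$.

It follows that every subinterval of $[e_-,e_+]$ of length $\delta$ has
$$G_s\text{-mass at least }cn\delta^{3/2}.\tag{18}$$

**Step 2: linear statistics.** For some fixed $q$, and all smooth $g$ supported in a fixed bounded interval,
$$\Big\|\sum_ig(y_i)-\int g\,dG_s\Big\|_2\le C\|g\|_{C^q}\tag{19}$$
under both $\Sigma_s$ and $\Sigma_s^*$. The sum is $C\|g'\|_\infty$-Lipschitz in $Z$, so only its mean needs attention.

Take $\zeta$ bounded, with $\delta=\operatorname{Im}\zeta\in(0,1]$. Then $V\le C/\delta$ and $|\kappa-1|\le Ch/\delta$. If $|\kappa|<1/2$, then $h\ge c\delta$, and the zero eigenvalues of $X^\top X$ give $|\bar m|\ge ch\delta\ge c\delta^2$. So Lemma 2(a) applies with $\Lambda=C\delta^{-2}$ whenever $n\ge C\delta^{-C}$.

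The root $u$ of $z_{\Sigma_s}(u)=z$ has $w\notin J$ and $1-\Theta\ge c\delta$. Lemma 2(a), (17), (1) and (3) then give $|\bar u-u|\le C\delta^{-C}/(Th)$ in both models. Therefore
$$\Big|\mathrm E\sum_i\frac1{y_i-\zeta}-\int\frac{dG_s(y)}{y-\zeta}\Big|=Th\Big|\frac1{\bar u}-\frac1u\Big|\le C\delta^{-C}.$$
For smaller $n$, the trivial bound $2n/\delta$ suffices. The Helffer–Sjöstrand formula now yields (19).

**Step 3: location of the eigenvalues.** Let $\xi\in\mathbb R^n$ and $\tilde\xi\in\mathbb R^T$ be independent standard normal vectors. Let $a$ range over the image of the unit sphere under $\Sigma_s^{1/2}$. The comparison inequalities of Slepian and Gordon (1985) give
$$\mathrm E\max_a|Z^\top a|\le\mathrm E\max_a(|a||\tilde\xi|+\xi^\top a),\qquad \mathrm E\min_a|Z^\top a|\ge\mathrm E\min_a(|a||\tilde\xi|+\xi^\top a).$$

Put $u_\pm=s+hw_\pm$ and $r_\pm=\xi^\top\Sigma_s(u_\pm-\Sigma_s)^{-1}\xi$. Cauchy–Schwarz gives $(\xi^\top a)^2\le r_\pm(u_\pm-|a|^2)$. Hence
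$$\sqrt{u_-(|\tilde\xi|^2+r_-)}\ \le\ |a||\tilde\xi|+\xi^\top a\ \le\ \sqrt{u_+(|\tilde\xi|^2+r_+)},$$
where the left inequality holds when its radicand is nonnegative.

The radicands, divided by $T$, have means $s+he_\pm$ and variances $O(1/T)$. So the expected extreme singular values of $X/\sqrt T$ lie within $O(T^{-1/2})$ of $[\sqrt{s+he_-},\sqrt{s+he_+}]$. By Gaussian concentration, all $y_i$ lie within $n^{-1/4}$ of $[e_-,e_+]$, except with probability $e^{-c\sqrt n}$. By (17), the same holds under $\Sigma_s^*$.

Using a cutoff, (19) therefore extends to smooth step functions. Apply it, with Gaussian concentration, to steps of width $n^{-\theta}$ on a grid of that mesh, for a small fixed $\theta$. All errors are at most $\sqrt n$, which is negligible against (18). Let $\gamma_i$ be the quantiles of $G_s$ in decreasing order. In both models,
$$\max_i|y_i-\gamma_i|\le Cn^{-\theta}\quad\text{except with probability }e^{-c\sqrt n}.\tag{20}$$

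**Step 4: coupling.** Adding a matrix of Brownian motions to $X$ increases $s$ at unit speed. The singular values $x_i=\sqrt{\ell_i}$ then stay positive and distinct, and solve
$$dx_i=\frac{dB_i}{\sqrt T}+\frac1{2T}\Big[\frac{T-n}{x_i}+\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)\Big]ds$$
(Bru, 1989). Start both models at $s_0=1-2\sigma$ from the same $Z$, and drive them by the same $B_i$.

Put $\omega_i=(x_i-x_i^*)/h$. Subtracting the equations and dropping nonpositive terms gives
$$\frac d{ds}|\omega|^2\le-\frac1T\sum_{i<j}\frac{(\omega_i-\omega_j)^2}{(x_i-x_j)(x_i^*-x_j^*)}.\tag{21}$$
In particular, $|\omega(s)|\le|\omega(s_0)|\le C|t-t^*|\,\|Z\|/\sqrt T$. This is $o(\sqrt n)$ in every $L^r$.

**Step 5: slow modes.** Put $\Delta_s(g)=\sum g(y_i)-\sum g(y_i^*)$. We claim that
$$\sup_s\|\Delta_s(g)\|_2\to0\quad\text{for every fixed smooth bounded }g.\tag{22}$$
By (19), (20) and polynomial approximation in $C^q$, it suffices to treat $g(y)=y^l$. We do so in every $L^r$.

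At time $s_0$, the $y_i$ are the eigenvalues of
$$U=\operatorname{diag}(t)+\Sigma_{s_0}(ZZ^\top/T-I)/h,$$
whose norm has bounded moments. The gradient of $\Delta_{s_0}(y^l)$ in $Z$ is $O(|t-t^*|/(h\sqrt T))=o(1)$ in every $L^r$. So its fluctuations vanish.

For its mean, note that $\mathrm E\operatorname{tr}U^l/n$ is a symmetric polynomial in $t$. It is therefore a polynomial of degree at most $l$ in the first $l$ empirical moments of $t$. It is uniformly bounded for $t\in[-1,1]^n$, and the corresponding moment vectors become dense in a set with nonempty interior. Hence its coefficients are bounded. By (16) and Cauchy's formula, $\sum t_j^b-\sum t_j^{*b}\to0$ for each $b$. Thus $\mathrm E\Delta_{s_0}(y^l)\to0$.

At later times,
$$dy_i=\frac{2x_i}{h\sqrt T}\,dB_i+\frac1{Th^2}\sum_{j\ne i}\frac{2s+h(y_i+y_j)}{y_i-y_j}\,ds.$$
By Itô's formula, the drift of $p_l=\sum y_i^l$ is a combination, with coefficients $O(1/n)$, of terms $p_a$ with $a<l$ and $p_ap_b$ with $a+b<l$. The martingale part of $p_l-p_l^*$ has quadratic variation rate at most $|\omega|^2/n$ times a variable with bounded moments. Induction on $l$, with the Hölder and Burkholder inequalities, proves (22).

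**Step 6: fast modes.** Let $n^{-\theta/2}\le\delta\le1$. Consider the intervals $I$ of the grid $\delta\mathbb Z$ that meet $[e_-,e_+]$. Choose smooth steps $g_I$, by scaling one fixed function, with $0\le g_I'\le1$, $g_I'=1$ on the concentric dilate $3I$, and $g_I'=0$ outside $5I$.

On the event (20), $\Delta_s(g_I)=\sum a_j\omega_j$, where $0\le a_j\le C$ and $a_j=0$ unless $\gamma_j\in7I$. By (18), $\sum a_j\ge cn\delta^{3/2}$. For $\gamma_i\in I$, the identity $\omega_i\sum a_j=\Delta_s(g_I)+\sum a_j(\omega_i-\omega_j)$ gives
$$\omega_i^2\le\frac{C\Delta_s(g_I)^2}{n^2\delta^3}+\frac C{n\delta^{3/2}}\sum_{\gamma_j\in7I}(\omega_i-\omega_j)^2 .$$
For these pairs, the denominator in (21) is at most $Ch^2\delta^2$.

Sum over $i$ and take expectations. The exceptional event contributes $o(1)$. The function $\mathcal E(s)=n\,\mathrm E|\omega(s)|^2$ therefore satisfies, almost everywhere,
$$\mathcal E'\le-c\delta^{-1/2}(\mathcal E-\epsilon_\delta),\qquad\epsilon_\delta=C\delta^{-3}\sup_s\sum_I\mathrm E\Delta_s(g_I)^2+o(1).\tag{23}$$
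By (19), $\epsilon_\delta\le C_1\delta^{-b}$ for fixed $C_1,b$. By (22), $\epsilon_\delta\to0$ for each fixed $\delta$.

Use (23) with dyadic values of $\delta$, increasing from the smallest allowed up to a small fixed $\delta_0$. Use each for a time $\delta^{1/4}$. Initially $\mathcal E\le n^2$, so the first stage ends with $\mathcal E\le2C_1\delta^{-b}$. Every later stage ends with the corresponding bound, since $2^{b+1}e^{-c\delta^{-1/4}}\le1$. The total time is below $\sigma/2$.

Continuing with $\delta_0$ gives
$$\limsup_T\mathcal E(1-\sigma)\le2C_1\delta_0^{-b}\exp(-c\sigma\delta_0^{-1/2}/2).$$
Letting $\delta_0\to0$ shows that $\mathcal E(1-\sigma)\to0$.

**Step 7: entropy.** Given $x(1-\sigma)=x$, the vector $x(1)$ has the law of the singular values of the rectangular matrix $\operatorname{diag}(x)$ plus independent $N(0,\sigma/T)$ entries. The divergence between two such Gaussian matrices is $T|x-x^*|^2/(2\sigma)$. By data processing and joint convexity, the required divergence is at most $C\mathcal E(1-\sigma)\to0$. □

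### C.2 Theorem 2

Take $\lambda_k=1$. Fix a small $\varepsilon$, and then a large $A$. We change only the $n$ eigenvalues with $|j-k|\le AM$.

Write them as $1+ht_j$, and put $\mu=\frac1M\sum\delta_{t_j}$. Let $H$ be the convex hull of the $t_j$. By Assumption 2, there is a measure $\mu_0$ on $H$ with the same mass as $\mu$, with density $1+o(1)$, and with distribution function within $O(M^{-1/2})$ of that of $\mu$.

For $A$ large, (15) holds on the union $J$ of a small closed neighborhood of $[-A,A]$ and the rectangle $|\operatorname{Re}w|\le A/2$, $|\operatorname{Im}w|\le1-\varepsilon$.

**The ripple.** Let $\psi$ be a Fejér mean of the sawtooth equal to $\pi-\xi$ on $(0,2\pi)$. It is an odd trigonometric polynomial with $\psi'\ge-1$. Fix its degree so that $\max\psi\ge(1-\varepsilon)\pi$.

Put $\tau=(\log M)/(1-4\varepsilon)$. For a phase $\varphi$, define
$$P(\xi)=\frac{1-\varepsilon}\tau\big(e^{-\varepsilon\tau\xi^2}-e^{-\varepsilon\tau A^2/16}\big)_+\,\psi(\tau\xi+\varphi).$$
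Then $P'\ge-(1-\varepsilon)-O(\tau^{-1/2})$. So $\mu_0+dP$ has density at least $\varepsilon/2$ on $H$.

The Stieltjes transform of $dP$ is $\int P(\xi)(\xi-w)^{-2}d\xi$. For the Gaussian term, move each positive harmonic to $\operatorname{Im}\xi=1-2\varepsilon$, and each negative harmonic to $\operatorname{Im}\xi=-(1-2\varepsilon)$. Uniformly for $w\notin J$, the transform is then at most
$$Ce^{-(1-3\varepsilon)\tau}+Ce^{-\varepsilon\tau(A^2/16-1)}=o(1/M).\tag{24}$$

**Discretization.** Write $\mu_0+dP=\mu_1+\mu_2$, where $\mu_2$ is uniform on $H$, has density $\varepsilon/4+o(1)$, and has mass in $\mathbb Z/M$. Replace $\mu_1$ by atoms of mass $1/M$ at its quantiles, and call the result $\mu_1^*$.

The signed measure $\mu+dP-\mu_1^*-\mu_2$ has mass zero and distribution function $O(M^{-1/2})$. Let $\varrho$ be its Legendre expansion on $H$, truncated at degree $\log^2M$. Markov's polynomial inequality gives $\|\varrho\|_{C^1}\le M^{-1/2+o(1)}$. So $\mu_2+\varrho\,d\xi$ has a density that is bounded below and has bounded derivative. Replace it by atoms of mass $1/M$ at its midpoint quantiles.

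Together with $\mu_1^*$, this defines $\mu^*=\frac1M\sum\delta_{t_j^*}$ with $n$ atoms in $H$. Its distribution function is within $M^{-1/3}$ of that of $\mu_0+dP$. For every polynomial $g$ of degree at most $\log^2M$, the midpoint rule gives
$$\Big|\int g\,d(\mu^*-\mu-dP)\Big|\le CM^{-2}\|g\|_{C^2(H)}\le M^{-2+o(1)}\sup_H|g|.$$
For $w\notin J$, such polynomials approximate $(\xi-w)^{-1}$ on $H$ within $Ce^{-c\log^2M}$. With (24), this proves (16), so Lemma 4 applies.

**Displacement.** For $\xi=O(1/\tau)$, the new matrix $\Sigma^*$ satisfies
$$\frac{\mathcal N_{\Sigma^*}(1+h\xi)-k}M=-\xi-\frac{1-\varepsilon}\tau\,\psi(\tau\xi+\varphi)+o(1/\tau).$$
Take $\xi=(1-3\varepsilon)\pi/\tau$, and choose $\varphi$ so that $\psi$ is minimal there. The right side is positive, so $\lambda_k(\Sigma^*)>1+h\xi$. This gives $\Sigma^+$. Making $\psi$ maximal at $-\xi$ gives $\Sigma^-$. The displacement is $h\xi=(1-3\varepsilon)(1-4\varepsilon)R/2$.

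**From the block to the data.** Rotate the $n$ modified rows of $X$ by an independent Haar matrix. Their law becomes invariant under left and right rotations, so it is determined by the law of their singular values. The other rows are independent of them and have the same law in both models.

Lemma 4 and Pinsker's inequality give total variation convergence of these partly rotated data. A further Haar rotation of all rows yields $OX$. Renaming $\varepsilon$ completes the proof. □

### C.3 Theorem 3

By honesty and Theorem 2, under $\Sigma$ the interval $\mathcal I(OX)$ contains both $\lambda_k(\Sigma^+)$ and $\lambda_k(\Sigma^-)$ with probability at least $1-2\alpha-o(1)$. If $\mathcal I$ is invariant, this is (b). Otherwise the bound holds on average over $O$, and hence for some $O$.

If $\nu=O(\sqrt T)$, the gaps next to $\lambda_k$ are at least $c\lambda_k/\sqrt T$, by the proof of Proposition 1. For small $\varepsilon$, replacing $\lambda_k$ by $\lambda_k(1\pm\varepsilon/\sqrt T)$ preserves its rank. It changes the law of $X$ by $O(\varepsilon^2)$ in Kullback–Leibler divergence. The same argument gives (a). □

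### C.4 Proposition 2

In case (b), write $\lambda_j=e^{q_j}$ and $\nu=(N+1)e^{-q_k^2/2}/\sqrt{2\pi}$. Then $q_k\to\infty$, and Mills' ratio gives $\nu\sim k\sqrt{2\log(N/k)}$.

In both cases $\nu=o(T)$ and $M=o(k)$. The derivative of $-\log\lambda_j$ in $j$ is asymptotic to $1/\nu$ when $j/k\to1$. This gives Assumption 2.

The same derivative is of order $1/\nu$ for $k/2\le j\le2k$. There, the terms in Assumption 3 are at most $C[1+\nu^2/(j-k)^2]$, and they contribute $o(1)+C/A$.

In case (a), the other terms are at most $C\min\{1,(k/j)^{2a}\}$, and their sum is $o(N)$.

In case (b), the other terms with $q_j\ge q_k-1$ are each $O(q_k^2)$, and there are $o(N/q_k^2)$ of them. The remaining terms sum to at most $C\sum_je^{2(q_j-q_k)}=o(N)$. □
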